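# Adaptivity in explaining classifier decisions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Research highlight 1: for every finite-valued language that is closed under fixing arguments and lies on the NP-hard side of the known dichotomy, finding one abductive explanation is $\mathrm{FP}^{\mathrm{NP}}$-complete under zero-error randomised reductions. One contrastive explanation needs only logarithmically many SAT calls.
- Research highlight 2: a deterministic NC algorithm for weighted sums of monotone functions of bounded arity. For Boolean languages closed under fixing arguments, with binary weights, this completes a trichotomy.

**Abstract**

A subset-minimal explanation of a decision is normally found by deleting features one at a time, each test depending on the earlier ones. We ask when this adaptivity can be avoided. We study unconstrained threshold classifiers over a finite domain. The score is a non-negatively weighted sum of functions from a finite rational-valued language closed under fixing arguments.

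For every such language on the NP-hard side of the known dichotomy, finding one abductive explanation is $\mathrm{FP}^{\mathrm{NP}}$-complete under zero-error randomised reductions. Thus an entire adaptive sequence of SAT queries can be read off any one explanation of a suitable decision. Finding one contrastive explanation is instead complete for logarithmically many calls to a SAT solver. The two problems therefore differ in complexity unless $\mathrm{P}^{\mathrm{NP}}\subseteq \mathrm{P}^{\mathrm{NP}[\log]}/\mathrm{poly}$. The lower bound also holds for finding a prime implicant of a DNF that covers a given point.

In the other direction, both kinds of explanation can be found in deterministic NC for monotone languages. For Boolean languages with weights in binary, finding an abductive explanation is consequently in NC, P-complete, or $\mathrm{FP}^{\mathrm{NP}}$-complete in the above sense, according to an explicit criterion.

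*Keywords:* explanations, weighted constraint satisfaction, query complexity, parallel algorithms

## 1. Introduction: the cost of one explanation

Formal approaches to explainable AI justify a decision by a set of features that provably forces it [1, 2]. We consider threshold classifiers, which classify $\mathbf x\in D^n$ as positive if and only if $f(\mathbf x)>t$.

**Definition 1.** Suppose that $f(\mathbf a)>t$. A set $S$ of features is *sufficient* if $f(\mathbf x)>t$ for every $\mathbf x$ that agrees with $\mathbf a$ on $S$. An *abductive explanation* (AXp) is a subset-minimal sufficient set. A *contrastive explanation* (CXp) is a subset-minimal set whose complement is not sufficient.

The standard algorithm finds an AXp by $n$ successive tests of sufficiency. These tests cannot simply be run side by side.

**Example 1.** A landlord records whether an applicant has a salary ($x_1$), a guarantor ($x_2$) and a deposit ($x_3$), and accepts if $2\max(x_1,x_2)+x_3>2$. At $(1,1,1)$ the AXp's are $\{1,3\}$ and $\{2,3\}$. Independent tests report that each of the first two features can be deleted, but deleting both is wrong.

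Cooper and Marques-Silva [3] proved that, for finite languages of cost functions closed under fixing arguments, finding an explanation is either polynomial or NP-hard. They also showed that the boundary is the same for AXp's and CXp's. This leaves open whether the long chain of dependent tests is necessary. The question matters most on the hard side, where each test is a call to a solver.

Chen and Toda [4] and Janota and Marques-Silva [5] studied this question for minimal and maximal sets in general. When the defining property is in NP, as for CXp's, logarithmically many calls to a SAT solver suffice. When it is in coNP, as for AXp's, the upper bound is $\mathrm{FP}^{\mathrm{NP}}$; see [6] for a recent general version. To our knowledge, the known lower bounds capture only non-adaptive NP queries, which logarithmically many solver calls can also answer. The $\Sigma_2^{\mathrm P}$-hardness of minimum-cardinality explanations [7, 8] does not help, since here the algorithm may return whichever minimal set it finds easiest.

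We close this gap for explanations, under zero-error randomised reductions. The result covers every finite-valued language on the hard side that is closed under fixing arguments. There are two main obstacles. A counterexample to sufficiency can certify that a SAT query has answer yes, but not that it has answer no. Moreover, every auxiliary variable of a reduction is itself a feature, which an explanation is free to fix.

Three ingredients come from earlier work:

- Graded thresholds on hidden subsets originate in the oracle lower bound of Karp, Upfal and Wigderson for parallel search [9].
- We thin out witnesses by the hashing method of Valiant and Vazirani [10].
- We recover witnesses by list decoding, in the spirit of Kumar and Sivakumar [11], using a standard Reed–Solomon–Hadamard construction [12].

On the tractable side we give an NC algorithm for monotone languages, even with exponentially large weights. Its subroutine is Harris's algorithm for maximal independent sets in hypergraphs of bounded rank [13].

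Section 2 gives definitions and Section 3 the parallel algorithm. Section 4 proves the main lower bound for quadratic scores, and Section 5 treats contrastive explanations. Section 6 transfers both results to all hard languages. Section 7 derives the trichotomy and Section 8 concludes.

## 2. Definitions

Throughout, a *language* $\mathcal L$ is a finite set of rational-valued functions over a finite domain $D$, closed under fixing arguments. An *instance* is a sum $f(\mathbf x)=\sum_i w_if_i(\mathbf x[\sigma_i])$, where $f_i\in\mathcal L$, the $\sigma_i$ are lists of features, and the weights $w_i\ge0$ are rationals written in binary.

$\mathrm{AExpl}^+(\mathcal L)$ is the problem of finding an AXp, given $f$, $t$ and $\mathbf a$ with $f(\mathbf a)>t$. $\mathrm{CExpl}^+(\mathcal L)$ is the problem of finding a CXp or reporting that none exists. After scaling to integers, a negative decision $f(\mathbf a)\le t$ is the positive decision $-f(\mathbf a)>-t-1$. All results therefore apply to negative decisions with $-\mathcal L$ in place of $\mathcal L$.

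A language is *monotone*, *antitone*, *modular* or *submodular* if all its members are. Modular means a sum of unary functions. A function is *expressible* if it is obtained from an instance by minimising over some of its variables.

**Definition 2.** $\mathcal L$ is *hard* if there is a set $C\subseteq D$ such that:

1. every instance has the same minimum over $C$ as over $D$;
2. over $C$, for each $c\in C$ some expressible unary function $u_c$ has $c$ as its only minimiser;
3. over $C$, some expressible binary function $h$ has exactly two minimisers $(c_0,c_1)$ and $(c_1,c_0)$, with $c_0\ne c_1$.

Thapper and Živný proved that every language is either hard or solved in polynomial time by the basic linear programming relaxation [14, Theorem 6, Lemma 3 and Proposition 3]. Here $C$ is the domain of a core, and property 2 is due to Huber, Krokhin and Powell [15].

$\mathrm{FP}^{\mathrm{NP}}$ is the class of functions computable in polynomial time with an NP oracle. $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$ is the class of search problems solvable in polynomial time with logarithmically many calls to a SAT solver that returns an arbitrary satisfying assignment when there is one [16].

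A *reduction* constructs one instance and decodes any valid answer to it, both in polynomial time. A *zero-error reduction* may also use random bits. Its output is always correct or "fail", and for at least half of the random strings no valid answer leads to "fail". A problem is *P-hard* if every language in P can be decided in NC with one call to it. It is *P-complete* if it is also solvable in polynomial time.

## 3. Explaining monotone classifiers in parallel

We use the following theorem of Harris [13]. For fixed $r$, a maximal independent set of a hypergraph with edges of size at most $r$ can be found in deterministic NC.

An *event* on a finite set $E$ is a monotone function $h:2^E\to\{0,1\}$ with $h(\emptyset)=0$ that depends on at most $r$ elements. A set $T$ *triggers* $h$ if $h(T)=1$.

**Proposition 1.** *Fix $r$. Let $g=\sum_{i=1}^m w_ih_i$, where the $h_i$ are events. Let the integers $w_i>0$ and $B\ge0$ be given in binary. A subset-maximal $T$ with $g(T)\le B$ can be found in deterministic NC.*

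*Proof.* We maintain a set $T$ with $g(T)\le B$ and a set $Y$ of undecided elements. Every other element $e$ is *dead*, meaning that $g(T\cup\{e\})>B$. By monotonicity it stays dead. Write $\beta=B-g(T)$ and $c(X)=g(T\cup X)-g(T)$.

*A step on $A\subseteq Y$.* Form the hypergraph on $A$ whose edges are the sets $X$ with $|X|\le r$ and $c(X)>\beta$. Find a maximal independent set $M$. If $c(M)\le\beta$, add $M$ to $T$. All of $A\setminus M$ is then dead.

Otherwise put $X=M$, and repeat the following while $c(X)>\beta$. Since $M$ is independent, $|X|\ge r+1$. Split $X$ into $r+1$ nearly equal parts. Each newly triggered event misses one part, so deleting a suitable part leaves cost at least $c(X)/(r+1)$. Delete that part.

After $O(\log|E|)$ iterations we have $\beta/(r+1)<c(X)\le\beta$, and we add $X$ to $T$. A step therefore either decides all of $A$ or multiplies $\beta$ by at most $r/(r+1)$.

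*A phase.* Put $\theta=\beta/m$, and call an untriggered event *heavy* if its weight exceeds $\theta$. Add to $T$ a maximal subset of $Y$ whose addition triggers no heavy event. This takes one maximal independent set computation and costs at most $m\theta=\beta$. Each remaining $y\in Y$ now has a heavy event $h_y$ that is triggered by $T\cup\{y\}$ but not by $T$.

If $|Y|<2r$, finish greedily. Otherwise split $Y$ into $2r$ nearly equal parts. Each $h_y$ meets at most $r$ parts, so some part $A$ is missed by $h_y$ for at least half of the $y\in Y$. Apply steps to the undecided elements of $A$ until none remain or $\beta\le\theta$. This takes $O(1+\log m)$ steps.

In the first case at least $\lfloor|Y|/(2r)\rfloor$ elements have been decided. In the second, every $h_y$ that misses $A$ is still untriggered and has weight greater than $\beta$, so at least half of $Y$ is dead. Hence $O(\log|E|)$ phases suffice. □

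**Theorem 1.** *If $\mathcal L$ is monotone, antitone or modular, then $\mathrm{AExpl}^+(\mathcal L)$ and $\mathrm{CExpl}^+(\mathcal L)$ are in deterministic NC.*

*Proof.* Scale $f$ and $t$ to integers. In each case we can compute in NC a vector $\mathbf b$ such that, whichever features are fixed, $f$ is minimised by taking the others from $\mathbf b$. Let $\varphi(S)$ be the score of the point that agrees with $\mathbf a$ on $S$ and with $\mathbf b$ elsewhere.

The function $\varphi$ is a sum of monotone set functions of bounded arity. In the modular case this holds after collecting the unary terms of each feature. By taking level sets, each summand is a constant plus a non-negative combination of boundedly many events.

AXp's are the complements of the maximal sets $T$ with $f(\mathbf a)-\varphi(\overline T)\le f(\mathbf a)-t-1$. If $\varphi(\emptyset)>t$ there is no CXp. Otherwise CXp's are the complements of the maximal sets $T$ with $\varphi(T)-\varphi(\emptyset)\le t-\varphi(\emptyset)$. Proposition 1 applies to both. □

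## 4. Abductive explanations of quadratic classifiers

A *quadratic decision* is given by a quadratic polynomial $q$ with integer coefficients written in unary. We require that $q\ge0$ on $\{0,1\}^n$ and $q(\mathbf 0)>0$. The threshold is $0$ and the point to explain is $\mathbf 0$. A set of variables is then sufficient exactly when it meets the support of every zero of $q$.

### 4.1. Staged searches

A *staged search* has $k$ stages and uses strings of length $\ell$. It is given by a polynomial-time test for "$y\in A(H)$". Here $y\in\{0,1\}^\ell$, and $H=(H_1,\dots,H_{j-1})$ is a sequence of sets of strings with $j\le k$. Its *run* is defined by
$$A_j=A(A_1,\dots,A_{j-1})\qquad(j=1,\dots,k).$$
The *size* of the run is $\sum_j|A_j|$.

**Proposition 2.** *Fix a polynomial-time machine with an NP oracle. Given its input, we can randomly construct in polynomial time a staged search and a bound $K$, with $k$, $\ell$ and $K$ polynomially bounded. The run always reveals all the oracle answers, and its size is at most $K$ with probability at least $1/2$.*

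*Proof.* We may assume that, on every sequence of answers, the machine asks exactly $Q\ge1$ queries, each about the satisfiability of a circuit with $\ell$ inputs. Choose a uniformly random affine map $\rho:\mathbb F_2^\ell\to\mathbb F_2^\ell$. Give each query $\ell+1$ consecutive stages, indexed by $d=\ell,\dots,0$.

Given $H$, treat an earlier query as answered yes if one of its sets is non-empty. These answers determine the current circuit. If an earlier stage of the current query is non-empty, let $A(H)=\emptyset$. Otherwise let $A(H)$ consist of the satisfying strings $y$ for which the first $d$ bits of $\rho(y)$ vanish. The stage $d=0$ ensures that the run gives the correct answers for every $\rho$.

Consider a query of the true computation with $s>8Q$ satisfying strings. Choose $d$ with $2Q<\mu\le4Q$, where $\mu=s2^{-d}$. By pairwise independence and Chebyshev's inequality, the number of strings surviving at index $d$ lies strictly between $0$ and $2\mu$, except with probability at most $1/\mu<1/(2Q)$. In that event the first non-empty stage has at most $8Q$ strings. A union bound proves the claim with $K=8Q^2$. □

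### 4.2. Colourings that can be decoded

We use the Guruswami–Sudan algorithm [17]. Given $M$ points of $\mathbb F_p^2$, it lists all polynomials of degree less than $\ell$ that pass through more than $\sqrt{\ell M}$ of them. It runs in deterministic time polynomial in $M$, $\ell$ and $p$.

**Proposition 3.** *Let $R$ be prime and let $0<\gamma<1$ be rational. There are a set $\Omega$ of $N$ sites and, for each $y\in\{0,1\}^\ell$, a partition of $\Omega$ into classes $\Omega_{y,c}$ $(c\in\mathbb F_R)$ of size $N/R$, with the following property. Call $y$* visible *in $V\subseteq\Omega$ if*
$$|V\cap\Omega_{y,c}|\ \ge\ |V|/R+\gamma N\quad\text{for some }c.$$
*Then all strings visible in a given $V$ can be listed deterministically. The listing time, the time to compute a partition, and $N$ are polynomial in $\ell$, $R$ and $1/\gamma$. Also $N\ge1/\gamma$.*

*Proof.* Let $p$ be the least prime above $16\ell/\gamma^4$. Embed $\mathbb F_p$ as a set in $\mathbb F_R^m$, with $m$ as small as possible. Let $P_y\in\mathbb F_p[X]$ have the bits of $y$ as its coefficients. Take $\Omega=\mathbb F_p\times\mathbb F_R^m\times\mathbb F_R$, and put $(u,\alpha,\beta)$ in class $\langle\alpha,P_y(u)\rangle+\beta$. The coordinate $\beta$ makes the classes equal in size.

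Fix $V$ and $c$. For $\sigma\in\mathbb F_p$ define
$$\psi_\sigma(\alpha,\beta)=[\langle\alpha,\sigma\rangle+\beta=c]-1/R.$$
Under the uniform measure these functions are pairwise orthogonal and have norm at most $1$. Let $\delta(u,\sigma)$ be the inner product of $\psi_\sigma$ with the indicator of $\{(\alpha,\beta):(u,\alpha,\beta)\in V\}$. Bessel's inequality gives $\sum_\sigma\delta(u,\sigma)^2\le1$. So at most $4p/\gamma^2$ pairs $(u,\sigma)$ have $\delta(u,\sigma)\ge\gamma/2$.

If $y$ is visible through class $c$, the average of $\delta(u,P_y(u))$ over $u$ is at least $\gamma$. As $\delta\le1$, the polynomial $P_y$ passes through at least $\gamma p/2$ of these pairs. By the choice of $p$, this exceeds $\sqrt{4\ell p/\gamma^2}$. We run the Guruswami–Sudan algorithm for each $c$ and test the candidates directly. □

### 4.3. The classifier

Fix a staged search and a bound $K\ge1$. Choose a prime $R$ with $4K\le R\le8K$, and apply Proposition 3 with $\gamma=1/(4kR^2)$. Put $\Delta=\lfloor N/(2kR)\rfloor$ and $b_j=N/R-j\Delta$. Then
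$$\frac N{2R}\le b_j<\frac NR,\qquad \frac{b_i}R\ge\frac{b_j}R+\gamma N\quad(i<j).\tag{1}$$

A *header* is a triple $(j,H,y)$ with $1\le j\le k$ and $H=(H_1,\dots,H_{j-1})$, such that
$$\sum_i|H_i|\le K,\qquad H_i\subseteq A(H_{<i})\ \text{ for all } i<j,\qquad y\in A(H).$$
It is *true* if $H=(A_1,\dots,A_{j-1})$. A header may omit strings of the run, and we use the following test to detect omissions.

A set $V\subseteq\Omega$ *passes the audit* for the header if, for every $i<j$, every string of $A(H_{<i})$ that is visible in $V$ belongs to $H_i$. By Proposition 3 this can be tested in polynomial time. Every set passes the audit for a true header.

A *configuration* consists of a header $(j,H,y)$ and, for each $c$, a set $V_c\subseteq\Omega_{y,c}$ of size $b_j$ that passes the audit. The sites in the sets $V_c$ are *idle*, and the others are *active*.

**Proposition 4.** *We can construct in polynomial time a quadratic decision $q$ whose zeros correspond bijectively to the configurations. Each variable belongs to one site and to one of $k$ layers. In the zero corresponding to a configuration with header $(j,H,y)$:*

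*(a) all variables of an idle site are $0$;*

*(b) at an active site, the layers below $j$ are all $1$ and the layers above $j$ are all $0$;*

*(c) the values at the sites of $\Omega_{y,c}$ depend only on the header and $V_c$.*

*Proof.* A *record* for site $\omega$ at level $j$ is a fixed-length string. It canonically encodes $H$, $y$, the characteristic vectors of two sets $V,W\subseteq\Omega$, and bits $\lambda_c$ for $c\in\mathbb F_R$. It is *valid* if:

- $(j,H,y)$ is a header;
- $V$ and $W$ partition the class of $\omega$ under $y$, and $\omega\in W$;
- $|V|=b_j$ and $V$ passes the audit;
- $\lambda_c=1$ exactly when $\omega\in\Omega_{y,c}$ and $\omega$ is the first site of $W$ in a fixed order.

Validity is computed by a polynomial-size circuit of binary AND and OR gates, without constants, whose inputs are the record bits and their negations.

Layer $j$ of site $\omega$ contains a flag $e_{\omega,j}$, two variables $z^1,z^0$ for each record bit and its negation, and one variable for each gate. Set $e_{\omega,k+1}=0$. Let $q_1$ be the sum, over all sites and layers, of the following non-negative penalties:

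- $e_{\omega,j+1}(1-e_{\omega,j})$;
- $(z^0+z^1-e_{\omega,j}-e_{\omega,j+1})^2$ for each record bit;
- $uv-2w(u+v)+3w$ for each gate $w=u\wedge v$, and the same expression in the complemented variables for each OR gate;
- $(o-e_{\omega,j})^2$, where $o$ is the output gate.

The gate penalty is the standard one [18], and vanishes exactly when the gate is correct. Thus $q_1=0$ exactly when each site is either all zero or *at some level* $j$. The latter means that its lower layers are all $1$, its higher layers are all $0$, and layer $j$ holds a valid record together with its computation.

When $q_1=0$, the following linear forms are indicators:

- $e_{\omega,1}$ indicates that $\omega$ is non-zero;
- $e_{\omega,j}-e_{\omega,j+1}$ indicates that $\omega$ is at level $j$;
- $z^b-e_{\omega,j+1}$ indicates that $\omega$ is at level $j$ and the given record bit equals $b$.

Each of the following violations is therefore a product of two indicators or their complements:

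- two sites are at different levels;
- two sites at the same level disagree on a bit of $(H,y)$;
- a site's record places a non-zero site in $V$, or an all-zero site in $W$.

Let $q_2$ be the sum of these products and of $(\Lambda-R)^2$, where $\Lambda$ sums the indicators of "$\lambda_c=1$" over all sites, levels and $c$. Put $q=Mq_1+q_2$, where $M$ exceeds the sum of the absolute values of the coefficients of $q_2$. Then $q\ge0$, its coefficients are polynomially bounded, and $q(\mathbf 0)=R^2$.

At a zero of $q$, all non-zero sites share one header. In a class containing a non-zero site, every record has $W$ equal to the set of non-zero sites of that class. Such a class contributes exactly $1$ to $\Lambda$, and any other class contributes $0$. So $\Lambda=R$ forces every class to contain a non-zero site, and the zero describes a configuration.

Conversely, since $b_j<N/R$, every configuration determines exactly one zero. Properties (a)–(c) hold by construction. □

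The next proposition is the central step. It shows that minimality confines an explanation to few classes, where the run can be decoded.

**Proposition 5.** *There is a polynomial-time algorithm which, given any AXp $S$ of $q$, outputs either the run or "fail". It outputs the run whenever the run has size at most $K$.*

*Proof.* *Every true header leaves a trace.* Let $(j,H,y)$ be a true header. Every choice of sets $V_c$ of size $b_j$ passes the audit, and by (c) each choice affects only its own class. If every class had a choice whose values avoid $S$, these choices would combine into a zero whose support avoids $S$.

Hence there is a class $\Omega_{y,c}$ in which *every* choice of $V_c$ sets some variable of $S$ to $1$. Select one such class for each true header.

Let $X(j,y)$ be the set of sites of the selected class that have a variable of $S$ in one of the layers $1,\dots,j$. Then
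$$|X(j,y)|>b_j.\tag{2}$$
Otherwise we could choose $V_c\supseteq X(j,y)$, and by (a) and (b) this choice would avoid $S$.

*The selected classes suffice.* Suppose that the run has size at most $K$. Then each pair $(j,y)$ with $y\in A_j$ gives a true header, and at most $K$ classes are selected. Let $S'$ consist of the variables of $S$ at sites of the selected classes. By construction, $S'$ meets the support of every zero with a true header.

Suppose that a zero with a header $(j,H,y)$ that is not true avoids $S'$. Let $i<j$ be least with $H_i\ne A_i$. Since $H_i\subseteq A(H_{<i})=A_i$, there is a string $y'\in A_i\setminus H_i$.

Each site of $X(i,y')$ has a variable of $S'$ in a layer below $j$, so by (b) it is idle. By (2), one of the $R$ sets $V_c$ contains more than $b_i/R$ of these sites. They all lie in one class of $y'$, and $|V_c|=b_j$. By (1), $y'$ is visible in $V_c$. So $V_c$ fails the audit, which is a contradiction.

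Thus $S'$ is sufficient, and minimality gives $S=S'$. The set $U$ of sites having a variable in $S$ therefore satisfies
$$|U|\le KN/R.\tag{3}$$

*Decoding.* The algorithm fails if (3) is false. Otherwise, for every true header $(j,H,y)$, inequalities (1)–(3) give
$$|X(j,y)|-\frac{|U|}R\ >\ \frac N{2R}-\frac{KN}{R^2}\ \ge\ \frac N{4R}\ \ge\ \gamma N.$$
So $y$ is visible in $U$. List all the strings visible in $U$.

Suppose that $A_1,\dots,A_{j-1}$ have been recovered. If their total size exceeds $K$, fail. Otherwise every $y\in A_j$ gives a true header and so is on the list, and the membership test recovers $A_j$ exactly. Inequality (2) did not assume that the run is small, so any output other than "fail" is correct. □

Propositions 2, 4 and 5 give the lower bound in the following theorem. The deletion algorithm gives the upper bound.

**Theorem 2.** *Finding an AXp of a quadratic decision is $\mathrm{FP}^{\mathrm{NP}}$-complete under zero-error reductions.*

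**Corollary 1.** *Given a DNF and a point satisfying it, finding a prime implicant that covers the point is $\mathrm{FP}^{\mathrm{NP}}$-complete under zero-error reductions.*

*Proof.* It suffices to define the zeros of $q$ by a polynomial-size CNF on the same variables, and then negate it. Every penalty except $(\Lambda-R)^2$ involves at most four variables, so its vanishing is a CNF of constant size.

In the presence of these clauses, $\Lambda=R$ is equivalent to the clause $\bigvee_\omega e_{\omega,1}$ together with the clauses
$$\neg e_{\omega,j}\ \vee\ e_{\omega,j+1}\ \vee\ \bigvee\nolimits_{\omega'}\lambda^1_{\omega',j,c}\qquad\text{for all }\omega,j,c.$$
Here $\lambda^1_{\omega',j,c}$ is the variable $z^1$ for the bit $\lambda_c$ in layer $j$ of $\omega'$. □

## 5. Contrastive explanations

Let BATCH be the following problem: given a list of circuits, return a satisfying string for each satisfiable one. It is complete for $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$ by a standard argument [4, 16], which we recall.

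For membership, use binary search on the number of circuits that can be satisfied. For hardness, consider a machine making logarithmically many solver calls. For each of the polynomially many answer strings, build a circuit accepting the computations that follow those answers and supply a witness for every yes. Order the strings lexicographically, with yes above no. A witness for the greatest satisfiable string is a correct computation, since an incorrect no would give a greater satisfiable string.

**Proposition 6.** *For every language $\mathcal L$, $\mathrm{CExpl}^+(\mathcal L)\in\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$. Finding a CXp of a quadratic decision is hard for this class.*

*Proof.* Binary search on the Hamming distance finds a negatively classified point closest to $\mathbf a$, if one exists. The features on which it differs from $\mathbf a$ form a CXp.

For hardness, take an instance of BATCH. Build one layer for each circuit as in Proposition 4, on disjoint variables. Replace its flag $e_{\omega,j}$ by the constant $1$, and replace $e_{\omega,j+1}$ by a fresh variable. Let $q$ be the sum of the layer penalties.

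At a zero of $q$, each layer is independently either all ones or the encoding of a satisfying string. The second alternative has strictly smaller support. A CXp is a minimal support of a zero, so it displays a satisfying string for every satisfiable circuit. □

## 6. Arbitrary hard languages

An ordinary gadget reduction can create new explanations that fix auxiliary variables. We avoid this by making every feature a function of a single Boolean variable.

**Proposition 7.** *If $\mathcal L$ is hard, then finding an AXp (respectively, a CXp) of a quadratic decision reduces deterministically to $\mathrm{AExpl}^+(\mathcal L)$ (respectively, $\mathrm{CExpl}^+(\mathcal L)$). Polynomially bounded integer weights suffice.*

*Proof.* We will choose $\mathbf a$ with entries in the set $C$ of Definition 2. Fixing features yields another instance of $\mathcal L$, so by property 1 sufficiency is the same over $C$ as over $D$. We therefore work over $C$.

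*Breaking ties.* Any two distinct elements $c,c'$ are distinguished by a unary member of $\mathcal L$. Otherwise, by closure under fixing arguments, they would be interchangeable in every function, contradicting the existence of $u_c$. Adding a small generic non-negative combination of unary terms to an instance therefore gives all assignments distinct values, while preserving strict inequalities.

Break ties in instances expressing $u_{c_0}(x)$ and $u_{c_1}(x)$, and call the results $J_0$ and $J_1$. Then $J_b$ prefers $x=c_b$ and has a unique optimal extension for each value of $x$.

*A switch.* Break ties in an instance expressing $h(x,x')$ by a perturbation of size $\varepsilon$. Its best assignments with $x=c_0$ and with $x=c_1$ differ in cost by $O(\varepsilon)$. Equalise them by attaching an $O(\varepsilon)$ multiple of $J_0$ or $J_1$ to $x$.

For small $\varepsilon$, the resulting instance $G$ has exactly two minimisers $s^0$ and $s^1$. In $s^b$ we have $(x,x')=(c_b,c_{1-b})$. The instances $G$, $J_0$ and $J_1$ depend only on $\mathcal L$.

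*A direct interaction.* Suppose that $G$ were modular on the box $\prod_i\{s^0_i,s^1_i\}$. Two opposite corners are minimisers, so $G$ would be constant on the box. Changing only $x$ in $s^0$ would then give a third minimiser.

Hence some term of $G$ is not modular on the corresponding box of arguments. Fixing all but two of its arguments gives a binary $g\in\mathcal L$ and coordinates $i,j$, possibly equal, such that
$$\alpha=g(s^0_i,s^0_j)+g(s^1_i,s^1_j)-g(s^0_i,s^1_j)-g(s^1_i,s^0_j)\ne0.$$

*The construction.* For each variable $z_p$ of $q$, take copies $G_p$ and $G'_p$ of $G$, identifying the variable $x$ of $G'_p$ with the variable $x'$ of $G_p$. Their sum has exactly two minimisers, namely $(s^{z_p},s^{1-z_p})$ for $z_p\in\{0,1\}$.

Apply $g$ to coordinate $i$ of $G_p$ and coordinate $j$ of either $G_{p'}$ or $G'_{p'}$. On these minimisers, this gives $\alpha z_pz_{p'}$ or $-\alpha z_pz_{p'}$, plus an affine function. Copies of $J_0$ and $J_1$ attached to the variable $x$ of $G_p$ give linear terms of either sign. A non-negative combination of these terms therefore realises $q$ up to an additive constant.

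Give all the switches a weight large enough that leaving their minimisers costs more than the total variation of the other terms. We obtain an instance $f$, a threshold $t$ and an encoding $\operatorname{enc}$ such that:

- $f(\operatorname{enc}(\mathbf z))=t+q(\mathbf z)$;
- every point that is not an encoding has score greater than $t$;
- each coordinate of $\operatorname{enc}(\mathbf z)$ depends on at most one $z_p$, and each $z_p$ affects some coordinate.

The weights are polynomially bounded and their denominators depend only on $\mathcal L$, so they can be scaled to integers.

Put $\mathbf a=\operatorname{enc}(\mathbf 0)$. For a set $S$ of features, let $\pi(S)$ be the set of variables $z_p$ that affect some feature of $S$. Then $S$ is sufficient for $f$ if and only if $\pi(S)$ is sufficient for $q$. Hence $\pi$ maps minimal sufficient sets to minimal sufficient sets, and maximal insufficient sets to maximal insufficient sets. The latter are the complements of CXp's. □

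Theorem 2 and Propositions 6 and 7 now give the main result.

**Theorem 3.** *Let $\mathcal L$ be a hard language over any finite domain. Then $\mathrm{AExpl}^+(\mathcal L)$ is $\mathrm{FP}^{\mathrm{NP}}$-complete under zero-error reductions, and $\mathrm{CExpl}^+(\mathcal L)$ is $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$-complete under deterministic reductions. Both statements hold even with weights in unary.*

**Corollary 2.** *Let $\mathcal L$ be hard. Suppose that $\mathrm{AExpl}^+(\mathcal L)$ can be solved in polynomial time using either logarithmically many SAT-solver calls or polynomially many non-adaptive calls to $\mathrm{CExpl}^+(\mathcal L)$. Then $\mathrm P^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}[\log]}/\mathrm{poly}$.*

*Proof.* Several instances of BATCH merge into one, so either hypothesis reduces $\mathrm{AExpl}^+(\mathcal L)$ to BATCH.

Take a decision problem in $\mathrm P^{\mathrm{NP}}$. By a union bound, there are $n+1$ random strings such that the reduction of Theorem 3 succeeds on each input of length $n$ with at least one of them. With these strings as advice, the problem reduces to one instance of BATCH.

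Binary search with logarithmically many NP queries finds the number of satisfiable circuits. One further query guesses witnesses for that many circuits and asks whether the decoder accepts. □

## 7. A language trichotomy for threshold classifiers

Call $\mathcal L$ *conservative* if every unary function is a non-negative combination of unary members of $\mathcal L$, up to an additive constant.

**Proposition 8.** *If $\mathcal L$ is conservative and not modular, then $\mathrm{AExpl}^+(\mathcal L)$ and $\mathrm{CExpl}^+(\mathcal L)$ are P-hard, with weights in binary.*

*Proof.* Deciding whether a directed network with capacities in binary has a source–sink cut of capacity at most a given value is P-complete [19].

By closure under fixing arguments, some binary $g\in\mathcal L$ is non-modular on a product of two 2-element sets. Use large unary terms to create two kinds of variables, each restricted to one of these sets. Name their values $0$ and $1$ so that $g$ has a negative product coefficient. Together with unary terms, $g$ then gives $z(1-z')$ for variables $z,z'$ of different kinds.

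Use the first kind for the vertices, fixing the source to $1$ and the sink to $0$. For each arc $uv$, take a variable $z_{uv}$ of the second kind and the term $z_u(1-z_{uv})+z_{uv}(1-z_v)$, weighted by the capacity. Up to a known constant, $\min f$ is the minimum cut capacity.

To decide whether $\min f\le t$, evaluate $f$ at any point $\mathbf a$. If $f(\mathbf a)\le t$, the answer is yes. Otherwise the answer is no exactly when the AXp returned is empty, and also exactly when there is no CXp. □

**Theorem 4.** *Let $\mathcal L$ be a finite rational-valued language over $\{0,1\}$, closed under fixing arguments, and let weights be in binary. The complexity of explaining a positive decision is given by the first applicable row of Table 1.*

| $\mathcal L$ | $\mathrm{AExpl}^+(\mathcal L)$ | $\mathrm{CExpl}^+(\mathcal L)$ |
|---|---|---|
| monotone, antitone or modular | in NC | in NC |
| submodular | P-complete | P-complete |
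| any other | $\mathrm{FP}^{\mathrm{NP}}$-complete (zero-error reductions) | $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$-complete |

Table 1: Finding one explanation over Boolean domains.

*The same three outcomes classify conservative languages over any finite domain. The rows are then: modular, neither modular nor hard, and hard.*

*Proof.* The first row is Theorem 1.

A Boolean language that is neither monotone nor antitone contains a strictly decreasing and a strictly increasing unary function, so it is conservative. If it is submodular and not modular, Proposition 8 gives P-hardness, and both problems are polynomial by [3].

If it is not submodular, it contains a binary function with a positive product coefficient. With unary terms it expresses $2xx'-x-x'$, whose minimisers are $(0,1)$ and $(1,0)$. So it is hard with $C=\{0,1\}$, and Theorem 3 applies.

For conservative languages, combine Theorem 1, Proposition 8 and Theorem 3. Languages that are not hard can be minimised in polynomial time [14], and hence explained in polynomial time [3]. □

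Outside the conservative case, the tractable side meets a separate obstacle as soon as there are three values.

**Example 2.** Over $\{0,1,2\}$, let $\mathcal L$ consist of $u(y)=[y\ne0]$, $g(x,y)=[x=2\wedge y=0]$ and their restrictions. Minimisation is in NC: replacing $2$ by $1$ never increases a cost, and it makes every binary term vanish.

Given a hypergraph with non-empty edges, take a feature $(v,E)$ for every vertex $v$ and every edge $E$. Give it the term $u(x_{v,E})$, and the term $g(x_{v',E'},x_{v,E})$ for every other feature $(v',E')$ with $v'\in E$. Let $\mathbf a=(2,\dots,2)$ and $t=n-1$, where $n$ is the number of features.

A set $S$ is sufficient exactly when, for each $(v,E)\notin S$, the projection of $S$ onto the vertices meets $E$. This holds exactly when the projection meets every edge. Indeed, a missed edge $E$ would force $(v,E)\in S$ for all $v$, and the projection would then contain every vertex.

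So AXp's project onto minimal transversals, which are the complements of maximal independent sets. An NC algorithm for this language would therefore find maximal independent sets in hypergraphs of unbounded rank, a problem posed by Karp and Ramachandran [20].

## 8. Discussion and Conclusion

For the languages studied here, abductive and contrastive explanations become intractable at the same boundary, but they behave differently beyond it. A contrastive explanation has the power of one batch of independent SAT calls. Up to zero-error randomisation, an abductive explanation has the power of any polynomial-length adaptive sequence of calls. For monotone scores of bounded arity, in contrast, polylogarithmic parallel time suffices.

Several questions remain.

- Randomness enters only in Proposition 2. We have not proved $\mathrm{FP}^{\mathrm{NP}}$-completeness under deterministic reductions.
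- Corollary 1 covers minimal unsatisfiable sets of unit assumptions relative to a given CNF. It does not cover minimal unsatisfiable subsets in which every clause may be deleted.
- The parallel complexity of tractable languages is not fully classified here for unary weights or for non-conservative languages over larger domains.
- Classifiers with hard constraints on their features are not treated.
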